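# Minimal Latency of Packetized Links Near Capacity with One Feedback Bit per Header

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how far the latency of time-based packetization with Automatic Repeat Request (ARQ), studied by Razi, Afghah and Abedi, can be reduced by better coding and retransmission. Poisson symbols must be delivered in order and without error, over a binary symmetric channel with an ideal CRC or over a binary erasure channel, at a fraction $1-\varepsilon$ of the capacity $C$. Each packet spends $H\ge 2/C$ bit times on an error-free header and is answered by one noiseless feedback bit. Packet timing and lengths carry no data.

As $\varepsilon\to0$, the least mean delay has order $\varepsilon^{-2}\log(1/\varepsilon)$ for plain ARQ and $\varepsilon^{-4/3}$ for hybrid ARQ. We find both leading constants and show that a timer attains them. The exponent $4/3$ cannot be improved by coding across packets, as long as the feedback is an ACK or NACK for all data sent so far and data are released at ACKs. With arbitrary one-bit feedback, every protocol has delay $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$. On the erasure channel this bound is attained: the optimal delay is asymptotic to $\frac{H}{4\varepsilon}\log_2\frac1\varepsilon$ bit times, independently of the erasure probability. The order for arbitrary feedback on the symmetric channel remains open.

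## I. Introduction

A sensor that reports over a wireless link pays for a header in every packet. Long packets spread this cost over many symbols, but take longer to fill and to send. Razi, Afghah and Abedi [1] analyze this trade-off for a timer that bundles Poisson arrivals into packets, each repeated until it is acknowledged. They optimize the timer for a given code, using an approximation of the mean delay.

In such a link, a header is also the price of one feedback bit. At a fraction $1-\varepsilon$ of capacity, the link can afford only about one feedback bit in every $H/\varepsilon$ slots. We ask what delay is possible when the timer, the code and the retransmission rule may all be replaced, but this price remains. Table I gives the results for the model of Section II, with the channel, header size and symbol size fixed.

**Table I. Least mean delay as $\varepsilon\to0$, in bit times.** Here $\sigma$ measures the channel dispersion and $\kappa\approx1.44$.

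| Protocol class | Channel | Least mean delay | Theorem |
|---|---|---|---|
| Plain ARQ, as in [1], with any code | both | $\sim3\sigma^2\varepsilon^{-2}\ln(1/\varepsilon)$ | IV.1 |
| Hybrid ARQ | both | $\sim\frac32(2\kappa^2H\sigma)^{2/3}\varepsilon^{-4/3}$ | IV.1 |
| ACK/NACK for all data sent so far | both | $\Theta\big((H\sigma)^{2/3}\varepsilon^{-4/3}\big)$ | V.1 |
| Any one-bit feedback | erasure | $\sim\frac{H}{4\varepsilon}\log_2(1/\varepsilon)$ | V.2, V.4 |
| Any one-bit feedback | symmetric | $\ge(1-o(1))\frac{H-1/C}{4\varepsilon}\log_2(1/\varepsilon)$ | V.2 |

Thus the timer of [1] is asymptotically optimal within its class, while its retransmission rule loses a factor of order at least $\varepsilon^{-2/3}\log(1/\varepsilon)$. The lower bounds have a common cause. The information that $n$ channel uses actually carry fluctuates by about $\sqrt n$. The transmitter must either locate this amount through feedback, which costs headers, or overshoot it, which costs capacity.

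Without noise, sending the whole backlog in each packet gives delay $O(1/\varepsilon)$ [2]. For noisy channels, the throughput of plain ARQ follows from the normal approximation [3]. The first row of Table I adds only a queueing argument to it and serves as the baseline. Free feedback removes the dispersion penalty for a single message [4], and a tight second-order converse is given in [5].

The closest work concerns incremental redundancy with restricted decoding times. Periodic decoding is analyzed in [6], the decoding times are optimized in [7]–[9], and [10] gives achievable rates for a fixed number of them. A converse for a given round layout with noisy feedback appears in [11]. For streams, [12] and [13] study delay exponents, the latter with periodic feedback. The present work differs in three respects: i) feedback is paid for in channel time, so the number of rounds is free and grows without bound; ii) the lower bounds cover all codes and schedules in each class; and iii) the last lower bound covers streaming protocols with no block structure.

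Several ingredients are borrowed. Spacing tests by the square root of a hazard rate is Keller's inspection rule [14]. A similar balance between overshoot and rounds occurs in interactive compression [15]. Adding new data during a retransmission round is studied in [16], and random linear coding with feedback of the missing rank in [17]. Measuring lost rate by the divergence of the output law is classical [18].

Section II defines the model, and Section III bounds the individual delay terms. Section IV finds the optimal packetization interval for plain and hybrid ARQ. Section V treats the two larger classes, and Section VI concludes.

## II. System Model

Time is measured in bit times, and slot $t$ is $(t-1,t]$. We write $\log$ for $\log_2$, and $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail. Implied constants may depend on the channel, $H$ and $N$, but not on $\varepsilon$ or the protocol.

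**Table II. Notation.**

| Parameter | Description |
|---|---|
| $N$, $H$ | bits per symbol, header slots per packet |
| $C$, $V$, $\sigma=\sqrt V/C$ | capacity, dispersion, normalized spread |
| $\lambda=(1-\varepsilon)C/N$ | symbol arrival rate |
| $L$ | $\log(1/\varepsilon)$ |
| $A(t)$, $Q(t)$ | symbols arrived by time $t$, and those among them not yet released |
| $t_j$, $d_j$ | arrival time and delay of symbol $j$ |

Independent uniform $N$-bit symbols arrive as a Poisson process of rate $\lambda$. The channel is either a binary symmetric channel (BSC) with crossover probability $\beta\in(0,\frac12)$, or a binary erasure channel (BEC) with erasure probability $\beta\in(0,1)$. Let $p(y|x)$ be its law and $q$ its output law under uniform input. The information density
$$\iota_t=\log\frac{p(Y_t|x_t)}{q(Y_t)}$$
depends only on the noise in slot $t$. These variables are i.i.d. and bounded, with mean $C$, variance $V>0$ and $\mathbb E[2^{-\iota_t}]\le1$.

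A packet consists of $H$ header slots followed by a payload of any length, possibly zero. Headers carry no data and are never corrupted. At the end of each packet the receiver returns one bit, instantly and without error. On the BSC the header includes an ideal CRC, as in [1]: before answering, the receiver may test one guess for a set of arrived symbols and learns whether it is correct. On the BEC there is no CRC. We assume $HC\ge2$ and put
$$H_0=H-1/C\ \text{ on the BSC},\qquad H_0=H\ \text{ on the BEC}.$$
Thus $H_0\ge H/2$ and $CH_0\ge1$.

Let $\omega$ consist of the arrival times and all randomization, and let both ends know it. In a *protocol*, packet start times and lengths are functions of $\omega$ and the earlier feedback. A payload may also depend on the symbols that arrived before its packet started. The receiver releases symbols in order and, with probability one, correctly. The mean delay is
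$$D=\limsup_{M\to\infty}\frac1M\sum_{j\le M}\mathbb E[d_j].$$
Advance knowledge of arrivals only strengthens the lower bounds. Our constructions use arrivals causally, and their receivers need only packet boundaries, symbol counts and the shared code.

We consider three nested subclasses.

1. *ACK/NACK protocols.* The transmitter has *admitted* a growing initial segment of the arrived symbols, whose length is determined by $\omega$ and the feedback. Payloads depend only on this segment, and CRC tests concern all of it. An ACK is sent only if the test passes (BSC) or the outputs determine the segment (BEC). Symbols are released at ACKs. The packets between consecutive ACKs form a *round*.
2. *Hybrid ARQ.* In addition, symbols are admitted only at the start of a round. They form its *block*.
3. *Plain ARQ.* In addition, all packets of a round are identical, and each is decoded separately by the same decoder.

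Apart from header errors, the system of [1] with any channel code is plain ARQ.

We use the inequalities of Hoeffding and Doob, Wald's identities, and three standard facts. Let $S_n$ denote a sum of $n$ information densities.

**(F1)** By the Berry–Esseen theorem, $\mathbb P(S_n\le Cn+x\sqrt{Vn})=\Phi(x)+O(n^{-1/2})$ uniformly in $x$. So $S_n$ lies in a given interval of length $w$ with probability at most $(w+O(1))/\sqrt{2\pi Vn}$.

**(F2)** If a uniform $k$-bit block is encoded into $n$ bits and guessed from the outputs, then $\mathbb P(\text{correct},\ S_n<k-a)\le2^{-a}$. Indeed, each output string $y$ contributes at most $2^{-k}2^{k-a}\prod_t q(y_t)$.

**(F3)** A random walk from $0$ with step mean $-\gamma<0$ and step variance $v$ has expected supremum at most $v/(2\gamma)$ [19].

## III. Delay Terms under the Header Constraint

### A. Backlog and delay

Write $\overline{\rm avg}$ and $\underline{\rm avg}$ for the upper and lower Cesàro limits over integer times. Symbol $j$ is counted in $Q$ at no more than $d_j+1$ integer times, so
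$$\sum_{u\le t}Q(u)\le\sum_{j\le M}(d_j+1)+t\,(A(t)-M)^+.$$
Take $M=\lceil(1+\eta)\lambda t\rceil$, and let $t\to\infty$ and then $\eta\to0$. This gives
$$\overline{\rm avg}\ \mathbb E[Q(t)]\le\lambda(D+1).\tag{1}$$

Let $a(t)$ be the largest integer $y\le t$ such that no symbol arriving in $(t-y,t]$ has been released by time $t$. Then $Q(t)\ge A(t)-A(t-a(t))$. By Doob's inequality, $\max_{y\le U}|A(t)-A(t-y)-\lambda y|$ has mean at most $2\sqrt{\lambda U}$. Hence, for every integer $U\ge1$,
$$D\ge\underline{\rm avg}\ \mathbb E[\min(a(t),U)]-O(\sqrt U).\tag{2}$$

### B. Stability condition

Let $n(t)$, $f(t)$ and $c(t)$ count the payload slots, completed packets and CRC tests up to time $t$. Let $S(t)$ be the sum of $\iota$ over those payload slots. Let $\mathcal G_t$ be generated by $\omega$ and the receiver's observations, which are the payload outputs and CRC outcomes. Define
$$\Lambda_t=\log\frac{\mathbb P(\text{observations up to }t\mid\omega)}{2^{-c(t)}\prod q(Y_u)},$$
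where the product runs over the payload slots up to $t$. This process measures wasted capacity.

The denominator is the probability of the same observations when outputs are drawn from $q$ and CRC outcomes are fair coins. Hence $2^{-\Lambda}$ is a supermartingale, and $\Lambda$ is a submartingale with $\Lambda_0=0$. An increment of $\Lambda$ is below $-a$ with conditional probability at most $2^{-a}$. Since $2/\ln2<3$, bounded stopping times $\tau\le\tau'$ satisfy
$$\mathbb E|\Lambda_{\tau'}-\Lambda_\tau|\le\mathbb E[\Lambda_{\tau'}-\Lambda_\tau]+3\,\mathbb P(\tau<\tau').\tag{3}$$
If $\mathbf m_t$ is the true value of the symbols that have arrived by $t$, Bayes' rule gives
$$\Lambda_t=S(t)+c(t)-NA(t)-\log\mathbb P(\mathbf m_t\mid\mathcal G_t).\tag{4}$$

**Lemma III.1.** *If $D<\infty$, then up to terms $o(t)$ as $t\to\infty$,*
$$\mathbb E[\Lambda_t]\le C\varepsilon t,\qquad \mathbb E[f(t)]\le\varepsilon t/H_0,\qquad \mathbb E[t-n(t)]\le2\varepsilon t.$$

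*Proof.* Released symbols are known to the receiver, so $\mathbb E[-\log\mathbb P(\mathbf m_t|\mathcal G_t)]\le N\,\mathbb E[Q(t)]$. By (1), some $u\in[t-\sqrt t,t]$ has $\mathbb E[Q(u)]=o(t)$, and hence $\mathbb E[Q(t)]=o(t)$. Since $\mathbb E[S(t)]=C\,\mathbb E[n(t)]$, equation (4) yields
$$\mathbb E[\Lambda_t]+\mathbb E\big[C(t-n(t))-c(t)\big]\le C\varepsilon t+o(t).$$
We have $Hf\le t-n$, with $c\le f$ on the BSC and $c=0$ on the BEC. Therefore $C(t-n)-c\ge C(t-n)H_0/H\ge CH_0f$. Both expectations are nonnegative, and the three bounds follow. ∎

In an ACK/NACK protocol, the admitted symbols are known at each ACK and the others are still uniform. Consider a round with $I$ packets, $k$ new data bits and information sum $S$. By (4), it changes $\Lambda$ by
$$S-k+c',\qquad 0\le c'\le I,\tag{5}$$
where $c'$ is its number of CRC tests.

### C. Service time

The *span* of a $k$-bit block is $\nu=k/C$. Its *service time* $X$ is the total length of the packets in its round, taken as infinite if the round never ends. Put
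$$\kappa=\int_{-\infty}^{\infty}\sqrt{\varphi(x)\bar\Phi(x)}\,dx,\qquad
g(\nu)=\begin{cases}\sigma\sqrt{\nu\ln\nu}&\text{for plain ARQ},\\ \kappa\sqrt{2H\sigma}\;\nu^{1/4}&\text{for hybrid ARQ}.\end{cases}$$

**Proposition III.2.** *The following hold for plain ARQ and for hybrid ARQ.*

*(a) There is a function $g_0\ge H_0$, with $g_0(\nu)\sim g(\nu)$ as $\nu\to\infty$, such that every block of every protocol has $\mathbb E[X]\ge\nu+g_0(\nu)$, conditionally on $\mathcal G$ at the preceding ACK.*

*(b) There are codes, one for each block size, with $\mathbb E[X^2]<\infty$ and*
$$\mathbb E[X]\le\nu+(1+o(1))g(\nu),\qquad \mathbb E[(X-\nu)^2]=o(\nu g(\nu)).$$

*Proof.* See the Appendix.

## IV. Optimal Packetization Interval

Let $\nu^*$ be the large solution of $g(\nu)=\varepsilon\nu$. Then $\nu^*\sim2\sigma^2\varepsilon^{-2}\ln(1/\varepsilon)$ for plain ARQ, and $\nu^*=(2\kappa^2H\sigma)^{2/3}\varepsilon^{-4/3}$ for hybrid ARQ. With $\alpha=\frac12$ and $\alpha=\frac34$ respectively,
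$$\frac{g(x\nu^*)}{\varepsilon x\nu^*}\to x^{-\alpha}\quad\text{locally uniformly in }x>0.\tag{6}$$

**Theorem IV.1.** *On either channel, the least mean delay of plain ARQ, and that of hybrid ARQ, is $(\frac32+o(1))\nu^*$ as $\varepsilon\to0$, with the corresponding $\nu^*$. A timer with interval $T\sim\nu^*$ attains this asymptotic value.*

*Proof. Upper bound.* Fix $\eta>0$ and let $T=\lceil(1+\eta)\nu^*\rceil$. Bundle the arrivals of each interval into a block. Serve the blocks in order with the codes of Proposition III.2(b), giving empty intervals zero service time.

The span $\boldsymbol\nu$ of a block is a scaled Poisson variable with mean $(1-\varepsilon)T$ and variance $O(T)$. Thus the service times are i.i.d., with
$$\mathbb E[X]\le(1-\varepsilon)T+(1+o(1))g(T),\qquad {\rm Var}\,X=o(Tg(T)).$$
By (6), $\varepsilon T/g(T)\to(1+\eta)^\alpha>1$. So (F3) bounds the mean waiting time by $o(T)$, and this waiting time is independent of the block's own size. The mean formation delay is $T/2$. The mean service time seen by a symbol is $\mathbb E[\boldsymbol\nu X]/\mathbb E[\boldsymbol\nu]=(1+o(1))T$. Add the three terms and let $\eta\to0$.

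*Lower bound.* Assume $D<\infty$, and let $M\to\infty$ along a sequence with $\mathbb E[d_M]\le D+1$. Averages below are over $j\le M$. Let $\nu_j$ be the span of the block containing symbol $j$.

Symbol $M$ is released only after all rounds up to its own. Which symbols a round contains is known at the preceding ACK. Proposition III.2(a) therefore gives
$$\frac M\lambda+D+1\ge\frac NC\sum_{j\le M}\mathbb E\Big[1+\frac{g_0(\nu_j)}{\nu_j}\Big].$$
Hence the average of $\mathbb E[g_0(\nu_j)/(\varepsilon\nu_j)]$ has upper limit at most $1/(1-\varepsilon)$.

With $x=\nu/\nu^*$, we have, uniformly in $\nu>0$,
$$\min(x,3)+\frac1\alpha\Big(\frac{g_0(\nu)}{\varepsilon\nu}-1\Big)\ge1-o(1).$$
For $x\ge3$ this holds because $1/\alpha\le2$. For $\frac19\le x\le3$ it follows from (6) and $x^{-\alpha}\ge1-\alpha(x-1)$. For $x<\frac19$ the ratio $g_0(\nu)/(\varepsilon\nu)$ exceeds $2$ when $\varepsilon$ is small, since $g(\nu)/\nu$ eventually decreases and $g_0\ge H_0$. Consequently the average of $\mathbb E[\min(\nu_j,3\nu^*)]$ is at least $(1-o(1))\nu^*$.

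The service of its block contributes at least $\mathbb E[\nu_j]$ to $\mathbb E[d_j]$. Before that, symbol $j$ waits for the $r_j$ later symbols of its block. Put $K=\lceil3\nu^*C/N\rceil$. By Doob's inequality for $t_{j+r}-t_j-r/\lambda$ over $r\le K$, this wait has mean at least $\mathbb E[\min(r_j,K)]/\lambda-O(\sqrt K)$.

Over any initial part of a block of $m$ symbols, $\min(r_j,K)$ averages at least $(\min(m,K)-1)/2$. Since $1/\lambda\ge N/C$, the average formation delay is at least $(\frac12-o(1))\nu^*$. Adding the service time completes the proof. ∎

## V. Limits Beyond Block Retransmission

### A. ACK/NACK with coding across packets

An ACK/NACK protocol may keep admitting symbols during a round. This hides the formation delay and allows tests to be interleaved with new data. It cannot change the exponent.

**Theorem V.1.** *On either channel, for all sufficiently small $\varepsilon$, every ACK/NACK protocol has $D\ge10^{-4}(H\sigma)^{2/3}\varepsilon^{-4/3}$.*

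*Proof.* Assume $D<\infty$. Give a round with $I$ packets, $n$ payload slots, $k$ new bits and information sum $S$ the cost
$$\Gamma=HI+|S-k|/C.$$
Apply (3) to consecutive ACK times, truncated at $t$. By (5) and Lemma III.1, the rounds completed by $t$ satisfy
$$\mathbb E\Big[\sum\Gamma\Big]\le H\,\mathbb E[f(t)]+\frac{\mathbb E[\Lambda_t]+4\,\mathbb E[f(t)]+3}{C}\le7\varepsilon t+o(t).\tag{7}$$

Fix a large constant $n_0\ge20$. Call a round *cheap* if $n\ge n_0$ and $\Gamma^2\le H\sigma\sqrt n/40$. In a cheap round, mark the $r$th payload slot for each $r\in[n/4,n/2]$. At least $n/5$ slots are marked.

Fix a slot, and condition on $\omega$, the symbols and the noise up to that slot. Suppose it is the $r$th payload slot of its round, with $r\ge n_0/4$. Only NACKs precede the end of the round, so the schedule is now determined. Let $n_i$ and $k_i$ be its cumulative payload and admitted bits at the $i$th packet, and put $\gamma^2=H\sigma\sqrt r/20$.

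If the slot is marked, then some $i\le\gamma/H$ has $n_i\ge2r$ and $|S_{n_i}-k_i|\le C\gamma$. Such a sum contains at least $r$ fresh terms. By (F1), for $n_0$ large, each $i$ has probability at most $\gamma/(\sigma\sqrt r)$. So the slot is marked with probability at most $\gamma^2/(H\sigma\sqrt r)=1/20$. Cheap rounds completed by $t$ therefore contain at most $t/4$ payload slots in expectation.

Define $\nu_0$ by $\nu_0^{3/4}=\sqrt{H\sigma/40}\,/(28\varepsilon)$. A round that is not cheap and has $n_0\le n\le\nu_0$ satisfies $n\le\Gamma/(28\varepsilon)$. By (7), these rounds contain at most $t/4+o(t)$ payload slots in expectation. Rounds with $n<n_0$, and slots without payload, account for $O(\varepsilon)t+o(t)$ by Lemma III.1.

A fraction at least $\frac12-O(\varepsilon)$ of the slots is thus payload in completed rounds with $n>\nu_0$, or in the unfinished round. At the $r$th payload slot of a round, except possibly the last, we have $a(\cdot)\ge r$. Hence $\underline{\rm avg}\,\mathbb P(a(t)\ge\nu_0/2)\ge\frac14-o(1)$, and (2) gives $D\ge(\frac18-o(1))\nu_0$. Finally, $8(28\sqrt{40})^{4/3}<10^4$. ∎

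### B. Arbitrary one-bit feedback

A general protocol has no rounds, and its receiver may never know all the symbols sent so far.

**Theorem V.2.** *On either channel, every protocol satisfies*
$$D\ge\frac{H_0}{4\varepsilon}\big(L-O(\log L)\big)\qquad\text{as }\varepsilon\to0.$$

The main step shows that about $L/2$ feedback bits are needed to release the symbols sent in a window of $1/\varepsilon$ slots. Put
$$W=\lceil1/\varepsilon\rceil,\qquad U=\lceil2HL/\varepsilon\rceil,\qquad \ell=\lfloor L/2-3\log L\rfloor.$$
Let $\tau_s$ be the time of the $\ell$th packet end after $s$, or $s+U$ if that is earlier. Let $E_s$ be the event that $\tau_s\ge s+W$ and every symbol that arrived by $s+W$ has been released by $\tau_s$.

**Lemma V.3.** *If $D<\infty$, then $\overline{\rm avg}\,\mathbb P(E_s)=O(1/L)$.*

*Proof.* Let $\mathbf m$ be the true value of the symbols that arrive by $s+U$, and $\mathbf u$ the part that arrives by $s+W$. For $v\in\{0,1\}^\ell$, run the transmitter with the actual feedback up to time $s$, followed by $v$. This determines a value $\tau^v$ of $\tau_s$, the payload slots in $(s,\tau^v]$, and inputs $x^v_t(m)$ for each candidate $m$. All of these are $\mathcal G_s$-measurable.

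Let $Y^v_t$ be the output for $x^v_t(\mathbf m)$ under the actual noise. With the product taken over those payload slots, define
$$w_v(m)=\mathbb P(m\mid\mathcal G_s)\prod_t\frac{p(Y^v_t\mid x^v_t(m))}{q(Y^v_t)},\qquad F_v=\log\sum_{m\text{ extends }\mathbf u}w_v(m).$$
Call $v$ *busy* if $\tau^v\ge s+W$ and at least half the slots of the window $(s,s+W]$ are payload.

*Step 1: with high probability, every busy string has large $|F_v|$.* Inputs in the window depend only on $\mathbf u$, so all terms of the sum share their window factors. For busy $v$,
$$F_v=\sum_{\text{payload }t\in(s,s+W]}\iota_t+\Xi_v,$$
where $\Xi_v$ depends only on $\omega$, the symbols and the noise outside the window. Conditioning on these, (F1) gives $\mathbb P(v\text{ busy},\,|F_v|\le2L^2)=O(L^2\sqrt\varepsilon)$. Since $2^\ell\le\varepsilon^{-1/2}L^{-3}$,
$$\mathbb P(\text{some busy }v\text{ has }|F_v|\le2L^2)=O(1/L).\tag{8}$$

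*Step 2: on $E_s$, the actual feedback has $F_v$ close to the waste.* Let $v$ now be the actual feedback in $(s,\tau_s]$, padded with zeros. Let $c'\le\ell$ be the number of CRC tests in that interval. Let $\Sigma$ be the sum of all $w_v(m)$, and $\Sigma'$ the sum over those $m$ consistent with these tests.

Given $\mathcal G_s$, the observations in $(s,\tau_s]$ have probability $\Sigma'\prod q(Y_t)$. Hence
$$\Delta_s:=\Lambda_{\tau_s}-\Lambda_s=\log\Sigma'+c'.$$
On $E_s$ the receiver knows $\mathbf u$, so every $m$ contributing to $\Sigma'$ extends $\mathbf u$. Thus $\Sigma'\le2^{F_v}\le\Sigma$.

If the CRC outcomes after $s$ were fair coins, the same observations would have probability $2^{-c'}\Sigma\prod q(Y_t)$. Therefore $\mathbb E[2^{-c'}\Sigma/\Sigma']\le1$. By Markov's inequality, $\log\Sigma\le\Delta_s+L$ outside an event of probability at most $2^{-L}$. Outside that event, $E_s$ implies $|F_v-\Delta_s|\le L$.

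*Step 3: the waste is usually small.* Since $\Lambda$ is a submartingale, (3) and Lemma III.1 give
$$\overline{\rm avg}\ \mathbb E|\Delta_s|\le\overline{\rm avg}\ \mathbb E[\Lambda_{s+U}-\Lambda_s]+3\le C\varepsilon U+3=O(L).$$
So $|\Delta_s|>L^2$ has average probability $O(1/L)$. By the same lemma, fewer than half the window slots are payload with average probability at most $4\varepsilon$. Outside these exceptional events, $E_s$ implies the event in (8). ∎

*Proof of Theorem V.2.* Assume $D<\infty$. Let $1\le y\le H_0\ell/\varepsilon$ be an integer and $t=s+W+y$, so that $t<s+U$. If $a(t)<y$, then in-order delivery implies that all symbols that arrived by $s+W$ have been released by $t$. In that case, either $\ell$ packets end in $(s,t]$, or $\tau_s>t$ and $E_s$ holds. Markov's inequality and Lemmas III.1 and V.3 give
$$\overline{\rm avg}\ \mathbb P(a(t)<y)\le\frac{(W+y)\varepsilon}{H_0\ell}+O(1/L).$$
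Summing the complementary probabilities over $y$ yields
$$\underline{\rm avg}\ \mathbb E[\min(a(t),U)]\ge\frac{H_0\ell}{2\varepsilon}-O(1/\varepsilon).$$
The theorem follows from (2). ∎

### C. Erasure channel

On the BEC the receiver knows how much information it lacks, so the transmitter can find this amount by bisection.

**Theorem V.4.** *On the BEC there is a protocol with $D\le\frac H{4\varepsilon}\big(L+O(\sqrt L)\big)$. Hence the least mean delay over all protocols is asymptotic to $\frac H{4\varepsilon}\log\frac1\varepsilon$ as $\varepsilon\to0$.*

*Proof. Construction.* A *cycle* carries $J=\lceil\sqrt L\rceil$ consecutive groups of $m_0$ symbols. Put $k_0=Nm_0$ and $\nu=Jk_0/C$, and take the least $m_0$ with
$$\varepsilon\nu\ge H(L/2+3\sqrt L).\tag{9}$$
Each payload bit is a fresh uniformly random binary linear combination of the bits admitted so far in the cycle. The *deficit* $d$ is the number of these bits minus the rank of the unerased combinations. An unerased bit lowers $d$ by one, except with probability $2^{-d}$, in which case it is *wasted*. With $h=L\sqrt{k_0}$, a cycle has three phases.

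1. *Opening.* When a group is complete and the link is free, admit it and send a packet with payload $n_0=\lfloor(k_0-h)/C\rfloor$. Do this for all $J$ groups.
2. *Bisection.* Let $M_0=2Jh$ and $M_{i+1}=M_i/2+2M_i^{2/3}$. Run stage $i$ as long as $M_i>343$. The preceding feedback bit tells whether $d>M_i/2$. If so, send a payload of $\lfloor(M_i/2-M_i^{2/3})/C\rfloor$ bits. Otherwise send an empty packet.
3. *Closing.* The feedback now tells whether $d=0$. Send one-bit payloads until it is, and then release the symbols.

*Transmission time.* Call a packet of the first two phases *regular* if it wastes no bit and its number of unerased bits is close to the mean. The allowed deviation is $h/2$ in the opening and $M_i^{2/3}/2$ at stage $i$. Within this deviation, the deficit stays at least $h/2$, or $M_i^{2/3}/2$, throughout the payload. By Hoeffding's inequality, an opening packet is irregular with probability $e^{-\Omega(L^2)}$. Stage $i$ is irregular with probability $O(M_i)e^{-\Omega(M_i^{1/3})}$.

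A regular opening packet and its group raise the deficit by at most $2h$, so $d\le M_0$ if all are regular. A regular nonempty stage lowers $d$ by at least $M_i-M_{i+1}$, and an empty stage ends with $d\le M_{i+1}$. Thus the excess $(d-M_i)^+$ grows only at irregular stages. Such a stage adds $O(M_i)$ to the excess and to the number of wasted bits.

Since $M_{i+1}\le\frac{11}{14}M_i$, Minkowski's inequality shows that the waste and the deficit after bisection have second moments $O(1)$. Each closing packet lowers the deficit with probability at least $C/2$. So the total waste and the number of closing packets also have second moments $O(1)$.

Next, $M_{i+1}^{1/3}\le2^{-1/3}(M_i^{1/3}+\frac43)$, which gives $M_i^{1/3}\le2^{-i/3}M_0^{1/3}+6$. The number of stages, which is deterministic, is therefore at most $\lceil\log M_0\rceil=L/2+O(\log L)$.

The number of unerased bits in a cycle is $C\nu$ plus the waste. By Wald's two identities, the total payload has mean $\nu+O(1)$ and variance $O(\nu)$. For small $\varepsilon$, the transmission time $X$ of a cycle thus satisfies
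$$\mathbb E[X]\le\nu+H(L/2+2\sqrt L),\qquad{\rm Var}\,X=O(\nu).\tag{10}$$

*Waiting time.* Write $X=Ju+X'$, where $u=H+n_0$. Then $\mathbb E[X']=O(Jh+L)=o(1/\varepsilon)$. Regard the groups as customers with service time $u$, and add $X'$ for the last group of each cycle. Their interarrival times are i.i.d., with mean $m_0/\lambda$ and variance $m_0/\lambda^2$. Since $Jm_0/\lambda=\nu/(1-\varepsilon)$, (9) and (10) give
$$\gamma:=m_0/\lambda-\mathbb E[X]/J\ge H/2.$$

By Lindley's recursion, the time from the arrival of a cycle's last symbol to the end of that cycle is at most
$$u+X'+\sup_{r\ge0}\Big(ru+\sum_{l\le\lfloor r/J\rfloor}X'_l-\sum_{l\le r}\theta_l\Big).$$
Here $X'_l$ and $\theta_l$ are the earlier values of $X'$ and of the interarrival time, listed backwards. The supremum is at most
$$\sup_{r}\sum_{l\le r}\Big(X'_l-\mathbb E[X']-\frac{J\gamma}2\Big)+\sup_r\sum_{l\le r}\Big(\frac{m_0}\lambda-\theta_l-\frac\gamma2\Big).$$
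By (F3), the whole time has mean $O(\nu/J)=O(\sqrt L/\varepsilon)$. On average, a symbol waits $(Jm_0-1)/(2\lambda)\le\nu/(2(1-\varepsilon))$ for the last symbol of its cycle. The choice (9) gives the stated bound, and Theorem V.2 with $H_0=H$ matches it. ∎

## VI. Concluding Remarks

Near capacity, changing the packetization rule of [1] cannot improve the leading term of the best plain-ARQ delay. Changing the retransmission rule lowers the order from $\varepsilon^{-2}\log(1/\varepsilon)$ to $\varepsilon^{-4/3}$, which is optimal among ACK/NACK protocols. On the erasure channel, using the same feedback bit for bisection achieves the smallest possible leading term. These results are asymptotic and place no limit on decoding complexity.

One case is not settled. On the BSC with arbitrary one-bit feedback, the least delay lies between the orders $\varepsilon^{-1}\log(1/\varepsilon)$ and $\varepsilon^{-4/3}$. The bisection protocol does not carry over, because the receiver does not observe the number of bit errors before it decodes.

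## Appendix

**Proof of Proposition III.2.** We first show that $\mathbb E[X]\ge\nu+H_0$ for every block. Assume $\mathbb E[X]<\infty$, and let the round have $n$ payload slots and $I$ packets. Since $2^{-\Lambda}$ is a nonnegative supermartingale, Jensen's inequality shows that (5) has nonnegative mean. Wald's identity gives $C\,\mathbb E[n]+\mathbb E[c']\ge k$, so $\mathbb E[X]=\mathbb E[n+HI]\ge\nu+H_0$.

For bounded $k$, any plain code whose failure probabilities are below $\frac12$ serves in (b). It remains to treat $\nu\to\infty$.

*Plain ARQ, part (a).* Let the packet have payload $n$ and success probability $P$, averaged over the block values. By Jensen's inequality, $\mathbb E[X]\ge(n+H)/P$. Fix $\zeta\in(0,1)$. If $n\ge\nu+\zeta g(\nu)$, then $\mathbb E[X]\ge\nu+\zeta g(\nu)$. Otherwise we use $P\le\mathbb P(S_n\ge k-a)+2^{-a}$, from (F2), in three ranges.

- If $\nu-\sigma\sqrt\nu\le n<\nu+\zeta g(\nu)$, take $a=\log\nu$. Then (F1) gives $1-P\ge\nu^{-\zeta^2/2-o(1)}$, so $\mathbb E[X]-\nu\ge\nu^{1-\zeta^2/2-o(1)}>g(\nu)$.
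- If $\nu/2\le n<\nu-\sigma\sqrt\nu$, the same choice gives $P\le\Phi(-1)+o(1)<\frac14$, so $\mathbb E[X]\ge2\nu$.
- If $n<\nu/2$, take $a=k/4$. Hoeffding's inequality gives $P=e^{-\Omega(\nu)}$, so again $\mathbb E[X]\ge2\nu$.

Letting $\zeta\to1$ proves (a).

*Plain ARQ, part (b).* Draw $2^{k+1}$ independent uniform codewords of length $n=\lceil\nu+g(\nu)\rceil$. Declare a failure when another codeword is at least as likely as the true one. The failure probability is at most $\mathbb P(S_n\le k+1+\log\nu)+1/\nu=O(\nu^{-1/2})$.

Fix a code that is no worse than average, and discard the worse half of its words. Every remaining word fails with probability $O(\nu^{-1/2})$. On the BEC, absence of failure means that the block is determined. The number of attempts is geometric, so $\mathbb E[X]=n+O(\sqrt\nu)$ and $\mathbb E[(X-\nu)^2]=O(\nu^{3/2})=o(\nu g(\nu))$.

For hybrid ARQ we need a lemma on first passage times.

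**Lemma A.1.** *Let $b=k+O(\log\nu)$, $\theta=\min\{n:S_n\ge b\}$ and $\xi=(\theta-\nu)/(\sigma\sqrt\nu)$. Then $\mathbb E[\theta]=\nu+O(\log\nu)$, $\mathbb E[\theta^2]=O(\nu^2)$, and*
$$\sup_x|\mathbb P(\xi\le x)-\Phi(x)|=O(\nu^{-1/2}\ln^2\nu).$$

*Proof.* The moment bounds follow from Wald's identities, since the overshoot is bounded. As $2^{-S_n}$ is a supermartingale, $S$ ever falls by $\log\nu$ after time $\theta$ with probability at most $1/\nu$. Hence
$$\mathbb P(S_n\ge b)\le\mathbb P(\theta\le n)\le\mathbb P(S_n\ge b-\log\nu)+1/\nu.$$
For $|x|\le\ln\nu$ and $n=\lfloor\nu+x\sigma\sqrt\nu\rfloor$, we have $(Cn-b)/\sqrt{Vn}=x+O(\nu^{-1/2}\ln^2\nu)$. Apply (F1), and extend to all $x$ by monotonicity. ∎

*Hybrid ARQ, part (a).* We may assume $\mathbb E[X]\le2\nu$. Along the all-NACK schedule, the cumulative payloads $n_1\le n_2\le\cdots$ are deterministic, and $X=n_I+HI$. Let $S_n$ run over the payload slots of this schedule, extended by independent terms if necessary. Take $b=k-5\log\nu$ in Lemma A.1.

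The $i$th guess follows $i-1$ NACKs and is a function of the first $n_i$ outputs. Applying (F2) to the guesses with $i\le\nu^3$, and Markov's inequality to $I$, gives $\mathbb P(n_I<\theta)=O(\nu^{-2})$. By Cauchy–Schwarz, $\mathbb E[\theta;\,n_I<\theta]=O(1)$.

Fix $K$, and divide $(-K,K]$ into intervals $(x_j,x_j+\eta]$. Call their images under $x\mapsto\nu+x\sigma\sqrt\nu$ *cells*, and let $m_j$ count the indices $i$ with $n_i$ in cell $j$. For $t$ in a cell, let $r(t)$ be the distance to the first $n_i\ge t$ or to the cell's right end, whichever is smaller. Put $r=0$ elsewhere. When $n_I\ge\theta$,
$$X-\theta\ge r(\theta)+H\sum_j\min(m_j,\nu^{1/3})\,\mathbf 1\{\theta\text{ lies beyond cell }j\}.\tag{11}$$
The right side is $O(\sqrt\nu)$, so $\mathbb E[X]-\nu$ is at least its mean minus $O(\log\nu)$. If some $m_j>\nu^{1/3}$, that mean is $\Omega(\nu^{1/3})$ and we are done.

Otherwise let $\varphi_j$ be the minimum of $\varphi$ on $[x_j,x_j+\eta]$. Cell $j$ is cut into at most $m_j+1$ gaps $(u,v]$, and each contributes $\int_u^v\mathbb P(u<\theta\le t)\,dt$ to $\mathbb E[r(\theta)]$. By Lemma A.1 and Cauchy–Schwarz, the terms of cell $j$ in (11) have mean at least
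$$\frac{\varphi_j\eta^2\sigma\sqrt\nu}{2(m_j+1)}+Hm_j\bar\Phi(x_j+\eta)-O(\ln^2\nu).$$
By the arithmetic–geometric mean inequality, this is at least
$$\eta\sqrt{2H\sigma\,\varphi_j\bar\Phi(x_j+\eta)}\;\nu^{1/4}-O(\ln^2\nu).$$
Sum over $j$, and let $\nu\to\infty$, then $\eta\to0$, then $K\to\infty$. The Riemann sums converge to $\kappa$, which proves (a).

*Hybrid ARQ, part (b).* Use independent uniform infinite codewords and maximum likelihood decoding. Put $a=4\log\nu$, and take $b=k+2a$ in Lemma A.1. For a wrong codeword $x'$, the product $\prod_t p(Y_t|x'_t)/q(Y_t)$ is a martingale of mean one. So the probability that any wrong word ever reaches $2^{k+a}$ is at most $2^{-a}$. The true sum returns below $k+a$ after time $\theta$ with probability at most $2^{-a}$. Outside these events, every attempt with $n_i\ge\theta$ succeeds.

Let $\psi=\sqrt{\varphi/\bar\Phi}$, which is increasing, and put
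$$\Psi(x)=\int_{-\infty}^x\psi,\qquad B=\Big(\frac{\sigma\sqrt\nu}{2H}\Big)^{1/2}.$$
Define $x_i$ by $B\Psi(x_i)=i$. For large $\nu$ we have $x_1\ge-\ln\nu$. Use $n_i=\lceil\nu+x_i\sigma\sqrt\nu\rceil$ up to the first $i$ with $x_i\ge\ln\nu$, and payloads of $\lceil\nu\rceil$ bits afterwards.

Let $G$ be the event that $|\xi|\le\ln\nu$ and every attempt with $n_i\ge\theta$ succeeds. By the above and Hoeffding's inequality, $\mathbb P(G^c)=O(\nu^{-4})$. An attempt with $n_i\ge2\nu$ fails with probability $e^{-\Omega(n_i)}$, so $\mathbb E[X^4]=O(\nu^4)$ and $\mathbb E[X^2;G^c]=O(1)$. On $G$ we have $|X-\nu|=O(\sqrt\nu\ln\nu)$. This proves the second moment bound.

Let $x^+$ denote the first $x_i\ge x$. On $G$,
$$X\le\theta+H+1+\chi(\xi),\qquad \chi(x)=\big(\sigma\sqrt\nu\,(x^+-x)+HB\,\Psi(x)\big)\mathbf 1\{|x|\le\ln\nu\}.$$
The total variation of $\chi$ is $O(\sqrt\nu\ln\nu)$. By Lemma A.1, replacing $\xi$ with a standard normal variable changes $\mathbb E[\chi(\xi)]$ by $O(\ln^3\nu)$. Now $\int\varphi\Psi=\int\psi\bar\Phi=\kappa$, and
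$$B\int\varphi(x)(x^+-x)\,dx\to\int\frac{\varphi}{2\psi}=\frac\kappa2.$$
This limit follows from Riemann sums on compact sets, and from $x^+-x\le1/(B\psi(x))$ in the tails. Therefore
$$\mathbb E[X]\le\nu+(\kappa+o(1))\Big(HB+\frac{\sigma\sqrt\nu}{2B}\Big)=\nu+(1+o(1))g(\nu).\qquad∎$$
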